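# Uniform positive definiteness of a modified BFGS update and convergence of the iterates in nonconvex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified BFGS method of Li and Fukushima adds a multiple $r_ks_k$ of the step to the gradient difference. We show that if the gradient is Lipschitz continuous, and the shifts $r_k$ and the modified curvatures are bounded away from zero, then the generated matrices are uniformly positive definite. The bound holds for arbitrary stepsizes, needs no convexity and does not depend on the dimension. We then study vanishing shifts for functions with a bounded level set. With a shift proportional to the gradient norm and strong Wolfe line search, the gradients tend to zero if the Łojasiewicz exponent is less than 3/5, in particular for Morse functions. For general $C^\infty$ functions this is false: the gradient norm can equal one outside an arbitrarily sparse set of iterations. With a logarithmic shift and backtracking, the iterates converge to a stationary point whenever the function is real analytic.

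*Keywords:* BFGS method; Uniform positive definiteness; Global convergence; Łojasiewicz inequality; Nonconvex minimization

## 1. Introduction

We are concerned with the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is differentiable, possibly nonconvex, and its gradient $g$ satisfies

$$\|g(x)-g(z)\|\le L\|x-z\|,\quad x,z\in\mathbb R^n. \tag{1.2}$$

Norms are Euclidean for vectors and spectral for matrices. We write $f_k=f(x_k)$ and $g_k=g(x_k)$, and denote the Hessian, when it exists, by $G$.

The BFGS method with Wolfe line search is globally convergent for smooth convex functions with bounded level sets [10], but it can fail for nonconvex ones [3,4,8]. Li and Fukushima [5] replaced the gradient difference $\gamma_k$ in the update by $\gamma_k+r_ks_k$, where $s_k$ is the step. With $r_k$ proportional to $\|g_k\|$ they obtained $\liminf\|g_k\|=0$. They also obtained superlinear convergence under the hypothesis that the iterates converge to a point with positive definite Hessian.

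Their analysis uses the trace and determinant technique of Powell [10] and Byrd and Nocedal [2]. This technique controls a fixed fraction of the iterations, and its lower bound on the smallest eigenvalue of the matrix $B_k$ decays exponentially with $k$. Uniform bounds have been obtained by changing the method, for instance by adding a multiple of the identity to the matrix itself [9] or by limiting the memory. Mannel [7] points out that a lower limit does not make the accumulation points stationary, and he obtains this property for a cautious limited memory method. His matrix bound is exponential in the memory size. The convergence theorem of Absil et al. [1] for line search methods on analytic functions requires an angle condition that is not known for the method of [5].

The modification in [5] was modelled on the regularized Newton matrix $G(x_k)+rI$. That shift raises every eigenvalue, whereas the shift of the secant vector acts along one direction at each iteration. Does it nevertheless keep the whole spectrum of $B_k$ away from zero? We have not found this question in the literature, and we show that the answer is yes. For example, with strong Wolfe line search, $r_k\ge r>0$ and $B_0\succeq rI$, we have for every $k$

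$$d^TB_kd\ge r\|d\|^2\ \text{ whenever } g_k^Td=0,\qquad B_k\succeq\frac{r^3}{L^2+2r^2}\,I .$$

The second bound is sharp up to an absolute constant. The first gives an angle estimate at every iteration, which allows us to pass from subsequences to the whole sequence. For a bounded level set and $r_k$ proportional to $\|g_k\|$, we prove the following.

- With strong Wolfe line search, $\lim\|g_k\|=0$ if $f$ has Łojasiewicz exponent less than $3/5$. The iterates converge if $f$ is a Morse function with distinct critical values.
- With Wolfe line search and $f\in C^2$, the iterates converge if every stationary point at the limiting function value has a positive definite Hessian.
- For general $C^\infty$ functions, the lower limit in [5, Theorem 4.1] cannot be replaced by a limit, even if every step goes to the first local minimizer on the search ray.

Section 2 states the algorithm, and Section 3 proves the matrix bounds. Section 4 treats Wolfe-type line search. Section 5 treats backtracking, for which a logarithmic shift gives convergence of the iterates on analytic functions with a bounded level set. Section 6 contains the counterexample.

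## 2. Algorithm and motivation

We state the method of [5] in a form that leaves the stepsize and the shift open.

**Algorithm 1** (MBFGS method).

*Step 0:* Take $x_0\in\mathbb R^n$ and a symmetric matrix $B_0\succ0$. Set $k:=0$.

*Step 1:* Compute $p_k=-B_k^{-1}g_k$.

*Step 2:* Select $\lambda_k>0$, and put $s_k=\lambda_kp_k$ and $x_{k+1}=x_k+s_k$.

*Step 3:* Put $\gamma_k=g_{k+1}-g_k$ and $\eta_k=\gamma_k^Ts_k/\|s_k\|^2$. Select $\varepsilon_k>0$ and put

$$r_k=\varepsilon_k+\max\{-\eta_k,0\},\qquad y_k=\gamma_k+r_ks_k .$$

*Step 4:* Compute

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}, \tag{2.1}$$

increase $k$ by one and return to Step 1.

Every shift $r_k>0$ with $y_k^Ts_k>0$ has the form given in Step 3. (In [5, Section 5] the term $\max\{-\eta_k,0\}$ carries a factor $\|g_k\|$. We omit this factor, since with it $y_k^Ts_k$ can be negative when $\|g_k\|<1$.) We always suppose that $g_k\ne0$ for all $k$, and we write

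$$\delta_k=-g_k^Ts_k>0,\qquad \tau_k=y_k^Ts_k,\qquad H_k=B_k^{-1},\qquad \cos\phi_k=\frac{\delta_k}{\|g_k\|\,\|s_k\|}.$$

Let $0<\sigma_1<\sigma_2<1$. The *Wolfe conditions* are

$$f_{k+1}\le f_k-\sigma_1\delta_k,\qquad g_{k+1}^Ts_k\ge-\sigma_2\delta_k. \tag{2.2}$$

The *strong Wolfe conditions* require in addition that $g_{k+1}^Ts_k\le\sigma_2\delta_k$. Under (2.2) we have $\eta_k>0$, so that $r_k=\varepsilon_k$.

The vectors $y_k$ and $\gamma_k$ have the same component orthogonal to $s_k$, and its norm is at most $L\|s_k\|$. Hence, for any stepsizes,

$$\varepsilon_k\|s_k\|^2\le\tau_k\le(L+\varepsilon_k)\|s_k\|^2,\qquad b_k:=\frac{\|y_k\|^2}{\tau_k}\le\frac{(L+\varepsilon_k)^2}{\varepsilon_k}. \tag{2.3}$$

In particular $B_k\succ0$ for all $k$. The inverse form of (2.1) is

$$H_{k+1}=P_kH_kP_k^T+\frac{s_ks_k^T}{\tau_k},\qquad P_k=I-\frac{s_ky_k^T}{\tau_k}. \tag{2.4}$$

Inequalities (2.3) alone cannot bound $H_k$. Take $f(x)=2x^{(1)}x^{(2)}$, $r_k=1$ and $B_0=I$, and apply the update with the steps $(1,0)^T$ and $(0,1)^T$ in turn, ignoring Step 1. Then $y_k$ alternates between $(1,2)^T$ and $(2,1)^T$, and (2.3) holds with $\varepsilon_k=1$. But $P_1P_0$ has the eigenvalue $4$, so $\|H_{2k}\|\ge16^k$. A uniform bound must therefore use the relation $B_ks_k=-\lambda_kg_k$.

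## 3. A lower bound for the matrices

No line search condition is assumed in this section unless it is mentioned. We follow the restriction of $B_k$ to the moving hyperplane $g_k^\perp$, using the fact that the first two terms of (2.1) together annihilate $s_k$. Xie [11] uses the same fact to bound unmodified BFGS matrices from above along selected vectors. Define

$$\nu_k=\frac{r_k(2\delta_k+r_k\|s_k\|^2)}{\tau_k},\qquad \mu_k=\min\{\|H_0\|^{-1},\nu_0,\dots,\nu_{k-1}\}.$$

From (2.3) and the identity $\tau_k=g_{k+1}^Ts_k+\delta_k+r_k\|s_k\|^2$ we obtain

$$\nu_k\ge\frac{\varepsilon_k^2}{L+\varepsilon_k}\ \text{ always},\qquad \nu_k\ge r_k\ge\varepsilon_k\ \text{ if } g_{k+1}^Ts_k\le\delta_k. \tag{3.1}$$

The second case includes strong Wolfe line search.

**Lemma 3.1.** *For every $k$, we have $d^TB_kd\ge\mu_k\|d\|^2$ whenever $g_k^Td=0$.*

**Proof.** The case $k=0$ is clear. Suppose that the statement holds for $k$. For any $d\in\mathbb R^n$, put $t=-g_k^Td/\delta_k$. Then $d-ts_k$ is orthogonal to $g_k$, and hence to $B_ks_k$. Therefore

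$$d^TB_{k+1}d=(d-ts_k)^TB_k(d-ts_k)+\frac{(y_k^Td)^2}{\tau_k}\ge\mu_k\|d-ts_k\|^2+\frac{(y_k^Td)^2}{\tau_k}. \tag{3.2}$$

Now let $g_{k+1}^Td=0$, and put $\xi=s_k^Td$ and $\mu=\mu_{k+1}\le\mu_k$. The definition of $y_k$ gives $y_k^Td=t\delta_k+r_k\xi$, so

$$d^TB_{k+1}d-\mu\|d\|^2\ge\mu\left(t^2\|s_k\|^2-2t\xi\right)+\frac{(t\delta_k+r_k\xi)^2}{\tau_k}.$$

The right-hand side is a quadratic form in $(t,\xi)$. Its diagonal coefficients are positive, and its determinant is

$$\left(\mu\|s_k\|^2+\frac{\delta_k^2}{\tau_k}\right)\frac{r_k^2}{\tau_k}-\left(\frac{r_k\delta_k}{\tau_k}-\mu\right)^2=\mu(\nu_k-\mu)\ge0.$$

Hence the form is nonnegative. □

Thus at most one eigenvalue of $B_k$ lies below $\mu_k$. The next lemma bounds that eigenvalue and the angle $\phi_k$.

**Lemma 3.2.** *For every $k$,*

$$\|H_{k+1}\|\le\frac1{\varepsilon_k}+\frac1{\mu_k}\left(1+\frac{L^2}{\varepsilon_k^2}\right), \tag{3.3}$$

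$$\tan^2\phi_k\le\frac{\|B_k\|}{\mu_k}. \tag{3.4}$$

**Proof.** Write an arbitrary vector as $d=d_\perp+\xi s_k/\|s_k\|$ with $d_\perp\perp s_k$. By (3.2),

$$d^TB_{k+1}d\ge\mu_k\|d_\perp\|^2+(y_k^Td)^2/\tau_k .$$

We have $\xi=(y_k^Td-y_k^Td_\perp)\|s_k\|/\tau_k$ and $|y_k^Td_\perp|\le L\|s_k\|\,\|d_\perp\|$. So (2.3) and the Cauchy–Schwarz inequality give

$$\xi^2\le\left(\frac{|y_k^Td|}{\sqrt{\varepsilon_k\tau_k}}+\frac L{\varepsilon_k}\|d_\perp\|\right)^2\le\left(\frac1{\varepsilon_k}+\frac{L^2}{\varepsilon_k^2\mu_k}\right)d^TB_{k+1}d .$$

Adding $\|d_\perp\|^2\le d^TB_{k+1}d/\mu_k$ proves (3.3).

Next, let $u=g_k/\|g_k\|$ and write $s_k/\|s_k\|=d-u\cos\phi_k$, where $d\perp g_k$ and $\|d\|=\sin\phi_k$. Since $d^TB_ks_k=0$,

$$d^TB_kd=d^TB_ku\,\cos\phi_k\le(d^TB_kd)^{1/2}\|B_k\|^{1/2}\cos\phi_k .$$

Lemma 3.1 now yields $\mu_k\sin^2\phi_k\le d^TB_kd\le\|B_k\|\cos^2\phi_k$. □

We can now state the main result.

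**Theorem 3.3.** *Let $B_0\succeq\varepsilon I$ and $\varepsilon_k\ge\varepsilon>0$ for all $k$. Then the following statements hold for every $k$.*

(i) *For arbitrary positive stepsizes, $\|H_k\|\le2(L+\varepsilon)^3/\varepsilon^4$.*

(ii) *If $g_{i+1}^Ts_i\le\delta_i$ for all $i$, in particular under the strong Wolfe conditions, then $d^TB_kd\ge\varepsilon\|d\|^2$ for $d\perp g_k$, and*

$$\|H_k\|\le\frac{L^2+2\varepsilon^2}{\varepsilon^3}. \tag{3.5}$$

(iii) *If also $\varepsilon_i\le\bar\varepsilon$ for all $i$, then for arbitrary positive stepsizes $\cos^2\phi_k\ge c/(k+1)$, where $c>0$ depends only on $L$, $\varepsilon$, $\bar\varepsilon$ and $\|B_0\|$.*

**Proof.** By (3.1), $\mu_k\ge\varepsilon^2/(L+\varepsilon)$ in general and $\mu_k\ge\varepsilon$ in case (ii). So (i) and (ii) follow from Lemma 3.1 and (3.3). By (2.1) and (2.3), $\|B_k\|\le\|B_0\|+k(L+\bar\varepsilon)^2/\varepsilon$, and (3.4) gives (iii). □

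Bound (3.5) is sharp up to an absolute constant. Take

$$f(u,v)=\tfrac12\varepsilon(u^2-v^2)+\ell uv-\varepsilon u,$$

for which $L^2=\varepsilon^2+\ell^2$, with $x_0=0$, $B_0=\varepsilon I$ and $\varepsilon_0=\varepsilon$. The unit step $s_0=(1,0)^T$ is an exact line search step. It gives $y_0=(2\varepsilon,\ell)^T$ and $(H_1)_{11}=(L^2+\varepsilon^2)/(4\varepsilon^3)$.

## 4. Convergence with Wolfe-type line search

In this section and the next, the level set $\Omega=\{x\mid f(x)\le f_0\}$ is bounded and the first inequality of (2.2) holds. Put $f_*=\lim f_k$ and $e_k=f_k-f_*$. Then $e_k\downarrow0$ and

$$\sigma_1\delta_k\le e_k-e_{k+1}. \tag{4.1}$$

The letters $c$ and $C$ denote positive constants that are independent of $k$ and may change from line to line.

**Assumption (L).** There is $\theta\in[\frac12,1)$ such that every stationary point $\bar x$ with $f(\bar x)=f_*$ has a neighbourhood on which $\|g(x)\|\ge c|f(x)-f_*|^\theta$ for some $c>0$.

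If $f$ is real analytic, this holds with some $\theta<1$ by the Łojasiewicz inequality [6] and compactness. It holds with $\theta=\frac12$ if $f\in C^2$ and $G$ is nonsingular at those points. Assumption (L) implies

$$\|g_k\|\ge ce_k^\theta\quad\text{for all }k. \tag{4.2}$$

Indeed, a subsequence with $\|g_k\|/e_k^\theta\to0$ would accumulate at a stationary point with value $f_*$.

The next two lemmas are weighted versions of the argument of Powell [10].

**Lemma 4.1.** *Let Assumption (L) hold, and suppose that $b_k\le Ce_k^{-\beta}$ for some $\beta\ge0$. Put $a_k=\|B_ks_k\|^2/s_k^TB_ks_k=\lambda_k\|g_k\|^2/\delta_k$. Then, for each fixed $m>0$ and all $k\ge1$,*

$$e_k^\beta\operatorname{tr}B_k+\sum_{i<k}e_i^\beta a_i\le Ck, \tag{4.3}$$

$$\left(\prod_{i<k}\lambda_ie_i^{2\theta+\beta-1-m}\right)^{1/k}\le\frac C{ke_k^m}. \tag{4.4}$$

**Proof.** We have $\operatorname{tr}B_{i+1}=\operatorname{tr}B_i-a_i+b_i$. Multiplying by $e_i^\beta\ge e_{i+1}^\beta$ and summing gives (4.3). By (4.1),

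$$\sum_{i<k}\delta_ie_i^{-1-m}\le\frac1{\sigma_1}\int_{e_k}^{e_0}t^{-1-m}\,dt\le Ce_k^{-m}.$$

By (4.2), $\lambda_ie_i^{2\theta+\beta-1-m}\le C(e_i^\beta a_i)(\delta_ie_i^{-1-m})$. Applying the arithmetic–geometric mean inequality to each of the two factors gives (4.4). □

**Lemma 4.2.** *In Lemma 4.1, suppose also that (2.2) holds and that $m:=2\theta+\beta-1>0$. Then*

$$k\le Ce_k^{-m},\qquad\|B_k\|\le Ce_k^{-m-\beta}. \tag{4.5}$$

**Proof.** The determinant formula for (2.1) and condition (2.2) give

$$\frac{\det B_{i+1}}{\det B_i}=\frac{\tau_i}{\lambda_i\delta_i}\ge\frac{1-\sigma_2}{\lambda_i}.$$

Consider an index with $ke_k^m\ge1$. By (4.3), $\det B_k\le(Ck^{1+\beta/m})^n$, and hence $(\prod_{i<k}\lambda_i)^{1/k}\ge c$. Now (4.4) shows that $ke_k^m\le C$. This proves the first inequality of (4.5), and the second follows from (4.3). □

For the rest of the section we assume (2.2) and

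$$\underline c\,\|g_k\|^\alpha\le r_k\le\bar c\,\|g_k\|^\alpha \tag{4.6}$$

with constants $\alpha\ge0$ and $0<\underline c\le\bar c$. The choice in [5, Theorem 4.1] is $\alpha=1$.

Theorem 3.3 gives a short proof of the known relation

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{4.7}$$

Indeed, $(1-\sigma_2)\delta_k\le L\|s_k\|^2$ implies $\delta_k\ge c\|g_k\|^2\cos^2\phi_k$. If $\|g_k\|\ge c$ for all $k$, Theorem 3.3(iii) would give $\sum\delta_k=\infty$, contrary to (4.1).

**Theorem 4.3.** *Let $\Omega$ be bounded, and let Assumption (L), (2.2) and (4.6) hold. Put $q=3$ if the strong Wolfe conditions hold, and $q=4$ otherwise.*

(i) *If $(2+q\alpha)\theta<3$, then $\lim\|g_k\|=0$.*

(ii) *If $(4+q\alpha)\theta<3$, then $\sum\|s_k\|<\infty$ and $\{x_k\}$ converges to a stationary point.*

**Proof.** Increasing $\theta$ slightly, we may assume that $\theta>\frac12$. Put $\beta=\alpha\theta$. Then $ce_k^\beta\le\varepsilon_k\le C$, so (2.3) and (3.1) give $b_k\le Ce_k^{-\beta}$ and $\mu_k\ge ce_k^{(q-2)\beta}$. By (3.4), (4.1) and (4.5),

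$$\|g_k\|\,\|s_k\|=\frac{\delta_k}{\cos\phi_k}\le C\,\frac{e_k-e_{k+1}}{e_k^\kappa},\qquad\kappa=\frac{(2+q\alpha)\theta-1}2. \tag{4.8}$$

(i) Here $0<\kappa<1$, and comparison with $\int_0^{e_0}t^{-\kappa}dt$ shows that $\sum\|g_k\|\,\|s_k\|<\infty$. Let $\zeta>0$ and suppose that $\|g_k\|\ge2\zeta$. By (4.7), there is a first index $l>k$ with $\|g_l\|<\zeta$. Then

$$\zeta\le L\sum_{i=k}^{l-1}\|s_i\|\le\frac L\zeta\sum_{i\ge k}\|g_i\|\,\|s_i\|,$$

which is impossible for large $k$.

(ii) Here $\kappa+\theta<1$. Dividing (4.8) by $\|g_k\|\ge ce_k^\theta$ and summing gives $\sum\|s_k\|<\infty$. The limit is stationary by (4.7). □

**Corollary 4.4.** *Let $\Omega$ be bounded, and let (2.2) and (4.6) hold.*

(i) *Suppose that $\alpha=1$ and the strong Wolfe conditions hold. Then $\lim\|g_k\|=0$ under Assumption (L) with $\theta<3/5$. This is the case if $f\in C^2$ and $G$ is nonsingular at all stationary points in $\Omega$. If these points also have distinct function values, then $\{x_k\}$ converges.*

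(ii) *If $\alpha\le1/4$, or if $\alpha\le1/3$ and the strong Wolfe conditions hold, then $\lim\|g_k\|=0$ whenever $f$ is real analytic.*

**Proof.** Apply Theorem 4.3(i), and note that $f=f_*$ at every accumulation point. □

The case $\alpha=1$, $\theta=\frac12$, $q=4$ lies on the boundary of Theorem 4.3(i). We can settle it when $f_*$ is a level of minimizers. The result applies to the method of [5, Theorem 4.1] without change, and it allows several minimizers with the same value.

**Theorem 4.5.** *Let $f\in C^2$, let $\Omega$ be bounded, and let (2.2) and (4.6) hold with $\alpha=1$. Suppose that $G$ is positive definite at every stationary point with value $f_*$. Then $\{x_k\}$ converges to one of these points. The convergence is superlinear if, in addition, $G$ is Hölder continuous there, $\sigma_1<\frac12$, and the unit stepsize is taken whenever it satisfies (2.2).*

**Proof.** The set $\{f=f_*\}$ consists of finitely many strict local minimizers and a compact set without stationary points. Surround the minimizers by disjoint closed balls on which $f$ is strongly convex. Surround the remaining set by a compact neighbourhood $V$, disjoint from the balls, on which $\|g\|\ge c$. For large $k$, the point $x_k$ lies in $V$ or in a ball, and in the latter case $ce_k\le\|g_k\|^2\le Ce_k$. Call a step from a ball to $V$ an *exit*, and a step from $V$ to a ball an *entry*.

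We first estimate the steps that are not exits.

- If $x_k\in V$, then $r_k\ge c$ and $b_k\le C$.
- If $x_k$ and $x_{k+1}$ lie in the same ball, strong convexity and $f_{k+1}\le f_k$ give $\tau_k\ge c\|s_k\|^2$ and $\delta_k\ge c\|s_k\|^2$. Hence $b_k\le C$ and $\nu_k\ge cr_k$.
- If they lie in different balls, then $c\le\|s_k\|\le C$ and $\|g_{k+1}\|\le C\|g_k\|$. So $\|y_k\|\le Cr_k$ and $cr_k\le\tau_k\le Cr_k$. Again $b_k\le C$ and $\nu_k\ge cr_k$.

Assumption (L) holds with $\theta=\frac12$, so $b_k\le Ce_k^{-1/2}$ and $\mu_k\ge ce_k$ for all $k$. Lemma 4.2 gives $k\le Ce_k^{-1/2}$ and $\|B_k\|\le C/e_k$. By (3.4), every entry satisfies

$$c\le\|g_k\|\,\|s_k\|\le C(e_k-e_{k+1})/e_k .$$

Thus each entry reduces $e_k$ by a fixed factor. There is an entry between any two exits, so the sum of $b_i$ over the exits $i<k$ is at most $Ce_k^{-1/2}$. Consequently

$$\operatorname{tr}B_k\le Ck+Ce_k^{-1/2}\le Ce_k^{-1/2}.$$

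Using (3.4) again, we get $\|g_k\|\,\|s_k\|\le Ce_k^{1/4}\to0$. Hence there are only finitely many entries, and by (4.7) the iterates eventually stay in the union of the balls.

It follows that $b_k\le C$ and $\mu_k\ge ce_k^{1/2}$ for all $k$. Lemma 4.2 with $\beta=\frac18$ gives $\|B_k\|\le Ce_k^{-1/4}$, and then

$$\|s_k\|=\frac{\delta_k}{\|g_k\|\cos\phi_k}\le Ce_k^{1/2}e_k^{-3/8}\to0 .$$

So the iterates eventually stay in one ball and converge to its minimizer. With convergence established, the superlinear rate under the additional hypotheses is the second assertion of [5, Theorem 4.1]. □

We do not know whether the thresholds in Theorem 4.3 are sharp.

## 5. Backtracking line search

Now fix $\rho\in(0,1)$, and let $\lambda_k$ be the first of the numbers $1,\rho,\rho^2,\dots$ for which the first inequality of (2.2) holds. By (1.2) and $\lambda_k\le1$,

$$\lambda_k\ge\min\left\{1,\ \frac{2\rho(1-\sigma_1)}L\,\frac{s_k^TB_ks_k}{\|s_k\|^2}\right\},\qquad\delta_k=\frac{s_k^TB_ks_k}{\lambda_k}\ge\frac{\|s_k\|^2}{\|H_k\|}. \tag{5.1}$$

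If $\varepsilon_k\ge\varepsilon>0$, Theorem 3.3(i) therefore bounds the number of trials in every line search by one constant. A fixed shift, however, is not suitable for superlinear convergence. We use instead

$$\varepsilon_k=\frac r{\log^2(2+\|g_k\|^{-1})},\qquad r>0. \tag{5.2}$$

**Theorem 5.1.** *Let $\Omega$ be bounded, and let Algorithm 1 use backtracking and (5.2). If Assumption (L) holds, in particular if $f$ is real analytic, then $\sum\|s_k\|<\infty$ and $\{x_k\}$ converges to a stationary point $x^*$. The convergence is superlinear if, in addition, $f\in C^2$ near $x^*$, $G(x^*)\succ0$, $G$ is Hölder continuous at $x^*$, and $\sigma_1<\frac12$.*

**Proof.** Choose $\beta>0$ with $2\theta+9\beta<2$, and put $m=2\theta+5\beta-1$. Then $0<m<1-4\beta$. By (4.2) and (5.2), $ce_k^\beta\le\varepsilon_k\le C$. So (2.3), (3.1), (3.3) and (5.1) give

$$b_k\le Ce_k^{-\beta},\qquad\|H_k\|\le Ce_k^{-4\beta},\qquad\lambda_k\ge ce_k^{4\beta}.$$

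The left-hand side of (4.4) is therefore bounded away from zero, and $e_k\le Ck^{-1/m}$. By (4.1) and (5.1),

$$\sum_{i\ge k}\|s_i\|^2\le C\sum_{i\ge k}\frac{e_i-e_{i+1}}{e_i^{4\beta}}\le Ce_k^{1-4\beta}\le Ck^{-1-2\zeta}$$

for some $\zeta>0$. The Cauchy–Schwarz inequality yields $\sum_{i=k}^{2k-1}\|s_i\|\le Ck^{-\zeta}$. Summing over $k=1,2,4,\dots$ shows that $\sum\|s_i\|<\infty$, so $x_k$ converges to some $x^*$.

If $g(x^*)\ne0$, then $\varepsilon_k\ge c$, and hence $b_k\le C$ and $\lambda_k\ge c$. This gives $a_k\ge c/\delta_k\to\infty$, contradicting (4.3) with $\beta=0$. Thus $x^*$ is stationary.

Under the additional hypotheses, $\eta_k\ge c$ and $r_k=\varepsilon_k$ for large $k$. Hence $\tau_k\ge c\|s_k\|^2$ and $b_k\le C$ for all $k$. By [2, Theorem 2.1], these two inequalities imply that at least half of the indices $i\le k$ satisfy

$$\|B_is_i\|\le C\|s_i\|,\qquad s_i^TB_is_i\ge c\|s_i\|^2.$$

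For such indices $\lambda_i\ge c$ and $a_i\le C$, so $\delta_i\ge c\|g_i\|^2\ge ce_i$. Thus $e_k$, $\|g_k\|$ and $\|x_k-x^*\|$ tend to zero R-linearly, and $r_k=O(k^{-2})$. It follows that

$$\sum_k\frac{\|y_k-G(x^*)s_k\|}{\|s_k\|}<\infty .$$

By [2, Theorem 3.2], this summability implies that $B_k$ and $H_k$ are bounded and that $\|(B_k-G(x^*))p_k\|=o(\|p_k\|)$. Taylor's formula then gives

$$f(x_k+p_k)-f_k=\tfrac12g_k^Tp_k+o(\|p_k\|^2),\qquad g(x_k+p_k)=o(\|g_k\|).$$

So $\lambda_k=1$ for large $k$, and the convergence is superlinear. □

## 6. A nonstationary accumulation point

Assumption (L) cannot be removed from Theorem 4.3(i) for any $\alpha>0$.

**Theorem 6.1.** *Let $0<\sigma_1<\sigma_2<1$, $\alpha>0$ and $r>0$. Let $N_0,N_1,\dots$ be arbitrary positive integers, and put $k_0=0$ and $k_{j+1}=k_j+2N_j+5$. Consider Algorithm 1 with $B_0=I$, $\varepsilon_k=r\|g_k\|^\alpha$, and $\lambda_k$ the first local minimizer of $f$ along the search ray. There are a function $f\in C^\infty(\mathbb R^3)$, equal to $\|x\|^2$ outside a ball, and a point $x_0$ such that:*

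(i) *every $\lambda_k$ satisfies the strong Wolfe conditions, and the unit stepsize never satisfies (2.2);*

(ii) *$\|g_k\|=1$ for all $k\notin\{k_0,k_1,\dots\}$;*

(iii) *after the indices $k_j-1$, $k_j$, $k_j+1$, $k_j+2$ are deleted, $\{x_k\}$ converges to a nonstationary point.*

Such a function satisfies (1.2) and has bounded level sets. By (i), the sequence is also a run of Algorithm 1 of [5], which gives priority to the unit stepsize. If $N_j\to\infty$, the deleted indices have density zero.

As in [3,4,8], we construct the iterates and gradients first and the function afterwards. Quadratics at the vertices of a polygon are also joined in [4]. The new point is that one small gradient makes $B_k$ so large in one direction that arbitrarily many later iterations make almost no progress.

Put $v=(0,0,1)^T$, call the plane $v^\perp$ *horizontal*, and let $u_j=2^{-j-1}$. We define a polygon in this plane. Its $j$th lap begins with the vertices

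$$z_{k_j}=(-u_j,-u_j),\quad(3,-u_j),\quad(4+u_j,-u_j),\quad(4+u_j,4+\tfrac34u_j).$$

It continues with $2N_j$ edges of length $u_j/(4N_j)$, directed alternately left and up, to $(4+\frac34u_j,4+u_j)$. It then goes to $(-u_{j+1},4+u_j)$ and to $z_{k_{j+1}}$.

The polygon spirals inwards to the boundary of $[0,4]^2$. Each edge $[z_k,z_{k+1}]$ has positive distance from the union of the edges not adjacent to it. Let $w_k$ be its unit direction. Then $w_k\perp w_{k-1}$, except that $w_{k_j+1}=w_{k_j}$. Put $\hat g_k=0$ for $k\in\{k_j\}$ and $\hat g_k=v$ otherwise.

A *formal run* consists of points $x_k$, nonzero vectors $g_k$ and matrices $B_k$ that obey the formulas of Algorithm 1 with $B_0=I$, $\varepsilon_k=r\|g_k\|^\alpha$ and $g_{k+1}^Ts_k=0$. No function is involved. In a formal run, $r_k=\varepsilon_k$ and $\tau_k=\delta_k+r_k\|s_k\|^2$. A rigid motion of $\mathbb R^3$ maps formal runs to formal runs.

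**Lemma 6.2.** *For any positive numbers $\omega_k$, there is a formal run such that*

$$\|x_k-z_k\|\le\omega_k,\qquad\|g_k-\hat g_k\|\le\omega_k,$$

*and $\|g_k\|=1$ for $k\notin\{k_j\}$. Moreover, $\|p_k\|\ge1/\omega_k$ for $k\in\{k_j+1\}$, and $\|p_k\|\le\omega_k$ for all other $k$.*

**Proof.** We add one lap at a time, keeping the inequalities strict. Let $l=k_j$ and $l'=k_{j+1}$. Suppose that the run is known up to $x_l$ and that $g_l\perp s_{l-1}$ remains to be chosen. Let $\bar y$ and $\bar B\succ0$ be the values of $y_{l-1}$ and $B_l$ that correspond to $g_l=0$. Our induction hypothesis is

$$x_l=z_l,\qquad\bar y^Tw_l=0. \tag{6.1}$$

Since $\bar Bs_{l-1}=\bar y$, it implies $\bar Bw_l\perp s_{l-1}$. For $j=0$ we simply take $x_0=z_0$ and $\bar B=I$.

Let $\Pi_k$ denote orthogonal projection onto $s_{k-1}^\perp$ followed by normalization. For small parameters $t,h>0$, put

$$g_l=-t\bar Bw_l,\qquad g_{l+1}=\Pi_{l+1}(v),\qquad g_k=\Pi_k(v-hw_k)\quad(l+2\le k<l'),$$

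and choose the stepsizes so that $\|s_k\|=\|z_{k+1}-z_k\|$. We let first $t\to0$ and then $h\to0$.

*The first two steps.* As $t\to0$, we have $B_l\to\bar B$ and $p_l/t\to w_l$. Hence $x_{l+1}\to z_{l+1}$ and $g_{l+1}\to v$. Since $\alpha>0$, we also have $y_l\to v$ and $\tau_l\to0$. By (2.4),

$$p_{l+1}=-H_lg_{l+1}+\frac{y_l^TH_lg_{l+1}}{\tau_l}\,s_l,\qquad g_{l+1}^TH_{l+1}g_{l+1}=g_{l+1}^TH_lg_{l+1}.$$

Thus $\tau_lp_{l+1}\to(v^T\bar B^{-1}v)(z_{l+1}-z_l)$. It follows that $\|p_{l+1}\|\to\infty$ and $x_{l+2}\to z_{l+2}$. Furthermore, $B_{l+2}=M+y_ly_l^T/\tau_l$, where

$$M=\left(B_l-\frac{B_ls_ls_l^TB_l}{s_l^TB_ls_l}\right)-\frac{g_{l+1}g_{l+1}^T}{g_{l+1}^TH_lg_{l+1}}+\frac{y_{l+1}y_{l+1}^T}{\tau_{l+1}}.$$

All three terms have finite limits. The first limit is positive semidefinite with kernel $\mathbb Rw_l$. The second vanishes on horizontal vectors. The third is positive semidefinite and is positive on $w_l$. Hence the limit of $M$ is positive definite on the horizontal plane. This is also true for $h=0$, and the limit depends continuously on $h$.

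Call a positive semidefinite matrix *flat* if its kernel is $\mathbb Rv$. Express $B_{l+2}$ in orthonormal bases that have last vector $y_l/\|y_l\|$ and converge to the standard basis. The last diagonal entry tends to infinity and all other entries converge. Block inversion shows that $H_{l+2}$ tends to a flat matrix, whose horizontal block is the inverse of that of $\lim M$.

*The remaining steps.* Written with (2.4), the recursion is defined and continuous also at flat matrices, as long as $H_kg_k$ and the projected vectors are nonzero. Run it from the limit data at $t=0$. If $H_k$ is flat, then $s_k$ is horizontal, and (2.4) shows that $H_{k+1}$ is flat.

Let $l+2\le k<l'$. Suppose that, as $h\to0$,

$$x_k\to z_k,\qquad s_{k-1}\to z_k-z_{k-1},\qquad g_{k-1}\to v,\qquad H_k\to\bar H_k\ \text{ with $\bar H_k$ flat}.$$

This holds for $k=l+2$. Since $s_{k-1}$ is horizontal and $w_k\perp w_{k-1}$, we get $g_k\to v$ and $p_k/h\to\bar H_kw_k$. The secant equation becomes $r\bar H_kw_{k-1}=w_{k-1}$ in the limit. So $v$ and $w_{k-1}$ are eigenvectors of $\bar H_k$, and hence $w_k$ is an eigenvector with a positive eigenvalue. Therefore $p_k\ne0$ for small $h$, $p_k\to0$ and $s_k\to z_{k+1}-z_k$. If $k+1<l'$, then (2.4) shows that the displayed properties hold for $k+1$.

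Thus the required strict inequalities hold on the whole lap if we fix a small $h$ and then a sufficiently small $t$. Moreover, $x_{l'}$ is arbitrarily close to $z_{l'}$, and the next vector $\bar y=rs_{l'-1}-g_{l'-1}$ is arbitrarily close to $r(z_{l'}-z_{l'-1})-v$. The latter vector is nonzero and orthogonal to $w_{l'}$.

Consequently, a rigid motion arbitrarily close to the identity, applied to the entire run constructed so far, gives (6.1) at $l'$. We arrange that this motion is within $2^{-j}$ of the identity and preserves the finitely many strict inequalities already obtained. The compositions of these motions converge, and the limit is the required formal run. □

**Proof of Theorem 6.1.** Let $\psi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Choose $F\in C^\infty(\mathbb R^3)$ with $F(x)=\|x\|^2$ for $\|x\|\ge11$ and

$$F(x)=\left[1-(1-\psi(x^{(1)}))(1-\psi(x^{(2)}))\right]x^{(3)}\quad\text{for }\|x\|\le10 .$$

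Near the $k$th edge we can write

$$F(x)=(1-\psi_k(x))\,\hat g_k^Tx+\psi_k(x)\,\hat g_{k+1}^Tx, \tag{6.2}$$

where $\psi_k$ is a smooth nondecreasing function of $w_k^Tx$ with values in $[0,1]$, equal to $0$ near $z_k$ and to $1$ near $z_{k+1}$. Indeed, we take $\psi(x^{(1)})$ on the first edge of a lap and $1-\psi(x^{(2)})$ on the last. Near every other edge $F=x^{(3)}$, and any such $\psi_k$ will do.

Choose open tubes $W_k\subset\{\|x\|<10\}$ around the edges, so thin that:

- (6.2) holds on $W_k$;
- tubes of nonadjacent edges are disjoint;
- $\psi_{k-1}=1$ and $\psi_k=0$ on $W_{k-1}\cap W_k$.

Let $V_k$ be the tube of half the radius. Take the function equal to $\psi_{k-1}$ on $W_{k-1}$ and to $1-\psi_k$ on $W_k$, where $W_{-1}=V_{-1}=\emptyset$. Multiply it by a smooth cutoff that has compact support in $W_{k-1}\cup W_k$ and equals one on $V_{k-1}\cup V_k$. The resulting function $\chi_k$ vanishes on all other $V_i$.

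These objects do not depend on the tolerances $\omega_k$. We take $\omega_0\le1$ and $\omega_{k+1}\le\omega_k/2$, and below we impose finitely many further upper bounds on each $\omega_k$. For the formal run of Lemma 6.2 we have $\delta_k\le C\omega_k$ with an absolute constant, because $\hat g_k^Tz_k=\hat g_k^Tz_{k+1}=0$. Define

$$f_k=2\sum_{i\ge k}\delta_i,\qquad Q_k(x)=f_k+g_k^T(x-x_k)+\kappa_k\|x-x_k\|^2,$$

where $0<\kappa_k\le\omega_k$, $\kappa_k\|s_k\|^2\le\delta_k/4$ and $\kappa_{k+1}\|s_k\|^2\le\delta_k$. Put

$$f(x)=F(x)+\sum_k\chi_k(x)\left(Q_k(x)-\hat g_k^Tx\right).$$

The coefficients of the polynomial $Q_k(x)-\hat g_k^Tx$ are $O(\omega_k)$. For small $\omega_k$, the $k$th term of the series therefore has $C^k$ norm at most $2^{-k}$. Hence $f\in C^\infty$, and $f(x)=\|x\|^2$ for $\|x\|\ge11$. By (6.2),

$$f=(1-\psi_k)Q_k+\psi_kQ_{k+1}\quad\text{on }V_k .$$

For small tolerances, $[x_k,x_{k+1}]\subset V_k$, $w_k^Ts_k>0$, and $f=Q_k$ on the ball of radius $2\omega_k$ about $x_k$. In particular, $f(x_k)=f_k$ and $g(x_k)=g_k$.

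At the point $x_k+ts_k$, $0\le t\le1$, we have

$$Q_k=f_k-\delta_kt+\kappa_k\|s_k\|^2t^2\ \ge\ f_{k+1}+\delta_k\ \ge\ f_{k+1}+\kappa_{k+1}\|s_k\|^2(1-t)^2=Q_{k+1}.$$

Both quadratics have a negative derivative for $0\le t<1$, and $\psi_k$ is nondecreasing in $t$. So $f(x_k+ts_k)$ has a negative derivative on $[0,1)$ and a strict local minimum at $t=1$. The formal run is therefore the run of the algorithm on $f$. The strong Wolfe conditions hold because $f_k-f_{k+1}=2\delta_k$ and $g_{k+1}^Ts_k=0$.

It remains to test the unit stepsize. If $\|p_k\|\ge1/\omega_k$ and $\omega_k$ is small, then $f(x_k+p_k)=\|x_k+p_k\|^2>f_k$. If $\|p_k\|\le\omega_k$ and $\omega_k$ is small, then $\lambda_k\ge\|s_k\|/\omega_k$ is large, and

$$g(x_k+p_k)^Tp_k=g_k^Tp_k+2\kappa_k\|p_k\|^2\le\left(1-\frac1{2\lambda_k}\right)g_k^Tp_k<\sigma_2g_k^Tp_k .$$

This proves (i). Statement (ii) is part of Lemma 6.2. Along the indices retained in (iii), $x_k\to(4,4,0)^T$ and $g_k\to v\ne0$. □
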